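# The Cost of Locality in Definite Multi-Fidelity Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Control-variate estimates of a covariance matrix can be computed one entry at a time, but they may be indefinite. The log-Euclidean estimator restores definiteness through matrix functions, which make every entry depend on all $d$ components. We determine how much of this dependence is necessary for Gaussian data. Suppose there are $n_0$ high-fidelity samples and $n_1$ samples of a surrogate with componentwise error $\varepsilon$, and that each entry may read $k$ components besides its own two. For $d$ polynomially large in $n_0$ and $1/\varepsilon$, the minimax mean-squared error per entry of almost surely positive semidefinite estimators is, up to universal constants,

$$\frac1{n_1}+\min\Big\{\frac1{n_0},\ \frac{\varepsilon^2}{\min\{n_0,\ k+\sqrt{n_0}\}}\Big\}.$$

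Explicit estimators attain this rate. In any fixed dimension $d\ge3$, leaving one component unread in each entry already forces the rate of $k=0$, up to a constant depending on $d$. Finally, in a Gaussian example with identity covariance, no definite, root-$n_0$ consistent estimator that commutes with marginalization improves asymptotically on the sample covariance by more than a factor $(d+1)/(d-1)$.

## 1. Introduction

The covariance $\Sigma$ of a centered random vector $y^{(0)}\in\mathbb R^d$ is usually estimated by the sample covariance $S_{n_0}[y^{(0)}]$, where

$$S_n[v]=\frac1n\sum_{s=1}^n v(\omega_s)v(\omega_s)^\top \tag{1}$$

and $\omega_1,\omega_2,\dots$ are independent inputs. This estimator is positive semidefinite. It is also *local*: entry $(i,j)$ uses only the samples of components $i$ and $j$. Locality allows entries to be evaluated on demand when the matrix is too large to store. It also ensures that adding an output to a simulation does not change the estimates for the other outputs. We ask whether both properties can be kept when cheap surrogates are used to reduce the error.

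**Multi-fidelity estimation** Multilevel and multi-fidelity Monte Carlo methods use surrogates $y^{(1)},\dots,y^{(L)}$ as control variates (Giles, 2008; Peherstorfer et al., 2016). Applied to (1), they give the Euclidean multi-fidelity (EMF) estimator, which is local. Entrywise estimators of this kind are used in data assimilation (Destouches et al., 2023, 2025) and in cosmology (Hadzhiyska & White, 2026). They subtract sample covariances and can therefore be indefinite.

**Loss of locality in definite multi-fidelity estimation** Hoel et al. (2016) remove the negative eigenvalues, and ask for multilevel estimators that stay positive without this step. Maurais et al. (2023a) provide one, the log-Euclidean multi-fidelity (LEMF) estimator, which applies the control variates to matrix logarithms. Maurais et al. (2023b) use regression in the affine-invariant geometry instead. In all three methods, each entry depends on all $d$ components.

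Definiteness is known to restrict entrywise operations. Schoenberg's (1942) theorem describes the scalar functions that preserve it, with consequences for thresholding (Guillot & Rajaratnam, 2015; Damase & Pascoe, 2026). Particular covariance estimators for high-frequency data accept a slower rate in order to remain definite (Christensen et al., 2010). These results concern specific forms of estimators. We know of no earlier lower bound for arbitrary local functions of multi-fidelity samples.

**Our contribution: The trade-off between locality and error** We let each entry read $k$ additional components, chosen adaptively, and determine the best error that is compatible with definiteness. The lower bounds come from planted data sets. To each entry, such a data set looks like a sample from a valid model, but the covariances of these models do not fit together into a positive semidefinite matrix. Locally consistent models without a global extension go back to Vorob'ev (1962). Here the inconsistency is hidden in the sampling fluctuations of the surrogate.

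**Summary of main contributions** All results are for centered Gaussian data, sample sizes fixed in advance, and estimators that are positive semidefinite almost surely.

**(a)** For $d\ge C(n_0^4+n_0/\varepsilon^2)$, we prove the minimax rate displayed in the abstract (Theorem 3.4). Reading $\sqrt{n_0}$ additional components is no better than reading none, up to constants. Reading on the order of $n_0$ components recovers the full multi-fidelity rate.

**(b)** For fixed $d\ge3$, the full rate can hold uniformly in $n_0$, $n_1$ and $\varepsilon$ only if some entry may read all $d$ components (Proposition 3.3).

**(c)** Consider a geometric hierarchy in which accuracy $h$ costs $h^{-\gamma}$, with $0<\gamma<4$. For fixed $d\ge3$, the optimal cost of entrywise definite estimation to accuracy $\eta$ is of order $\eta^{-2-\gamma/2}$ (Corollary 3.5). For $\gamma<2$, this exponent is halfway between the single-fidelity and multilevel exponents.

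**(d)** In an example with $\Sigma=I$, root-$n_0$ consistent definite estimators that commute with marginalization gain nothing at first order in the off-diagonal entries. The resulting lower bound also holds in the log-Euclidean and affine-invariant metrics (Proposition 4.1).

## 2. Local Multi-Fidelity Covariance Estimation and Definiteness

We use the nested sampling scheme of Maurais et al. (2023a). Level $\ell$ is evaluated at $\omega_1,\dots,\omega_{n_\ell}$, where $1\le n_0\le\dots\le n_L$. The *column* $Z_i$ consists of all observed values of component $i$, at all levels.

Unless stated otherwise, $L=1$, and we write

$$y=y^{(0)},\qquad x=y^{(1)},\qquad \delta=y-x.$$

The first $n_0$ samples are *paired* and the others are *unpaired*. For $0<\varepsilon\le1$, let $\mathcal P_d(\varepsilon)$ be the set of centered, possibly degenerate, jointly Gaussian laws of $(y,x)$ with

$$\operatorname{Var}x_i\le1,\qquad \operatorname{Var}\delta_i\le\varepsilon^2,\qquad i=1,\dots,d .$$

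The *risk* of an estimator of $\Sigma=\operatorname{Cov}[y]$ is its worst-case mean-squared error (MSE) per entry,

$$R(\hat\Sigma)=\sup_{P\in\mathcal P_d(\varepsilon)}d^{-2}\,\mathbb E_P\|\hat\Sigma-\Sigma\|_F^2 .$$

The letters $c,C$ denote positive universal constants unless a dependence is stated. We write $\asymp$ for equality up to such constants.

**Locality** An estimator is *$k$-local* if each entry $\hat\Sigma_{ij}$ is computed by a measurable procedure of the following form. It reads $Z_i$, $Z_j$ and a random seed, which is shared by all entries and independent of the data. It then reads at most $k$ further columns, each chosen according to what it has seen so far.

The procedure may depend on $i,j,d,n_0,n_1,\varepsilon$, and its computation is unrestricted. This is the access model of local computation algorithms (Rubinfeld et al., 2011). For $k\ge d-1$ it imposes no restriction. We call $0$-local estimators *entrywise*.

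**Definiteness** An estimator is *definite* if it is symmetric and positive semidefinite almost surely under every law in the class. We study

$$R_k=\inf\{R(\hat\Sigma):\ \hat\Sigma\text{ is $k$-local and definite}\}.$$

Requiring strict positivity gives the same infimum, because one can add an arbitrarily small multiple of $I$. We do not require unbiasedness.

**Either constraint alone costs nothing** For centered Gaussian $v$,

$$\operatorname{Var}\big(S_n[v]_{ij}\big)\le \tfrac2n\operatorname{Var}v_i\operatorname{Var}v_j. \tag{2}$$

Also, $y_iy_j-x_ix_j$ has variance at most $C\varepsilon^2$. The entrywise estimator $\hat\Sigma^{\rm EMF}=S_{n_0}[y]+S_{n_1}[x]-S_{n_0}[x]$ therefore satisfies

$$R(\hat\Sigma^{\rm EMF})\le C\Big(\frac1{n_1}+\frac{\varepsilon^2}{n_0}\Big). \tag{3}$$

Setting its negative eigenvalues to zero is the Frobenius projection onto a convex set containing $\Sigma$. So (3) also holds for a definite estimator that is not local. We call (3) the *full multi-fidelity rate*.

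## 3. Minimax Error of Local Definite Estimators

### 3.1. Two Local Definite Estimators

**The reweighted estimator** Choose a level $J\le L$ and nonnegative weights $\lambda_0,\dots,\lambda_J$ that sum to one, with $\lambda_0>0$. Put $\Lambda_\ell=\lambda_0+\dots+\lambda_\ell$ and define

$$v^{(\ell)}=y^{(J)}+\sum_{j=\ell}^{J-1}\frac{y^{(j)}-y^{(j+1)}}{\Lambda_j},\qquad 
\hat\Sigma^{\rm RW}=\sum_{\ell=0}^J\lambda_\ell\,S_{n_\ell}[v^{(\ell)}]. \tag{4}$$

This estimator is entrywise and definite, and it needs no matrix function. The vectors $v^{(\ell)}$ are the values taken by the randomized coupled sum of Rhee & Glynn (2015), and (4) estimates the second moment of that sum.

**Proposition 3.1.** *For $L=J=1$, $\lambda_0=\min\{1,\varepsilon n_0^{1/4}\}$ and every $d$,*

$$R(\hat\Sigma^{\rm RW})\le C\Big(\frac1{n_1}+\min\Big\{\frac1{n_0},\frac{\varepsilon^2}{\sqrt{n_0}}\Big\}\Big).$$

**The landmark estimator** Let $1\le k\le n_0/4$ and $n_1\ge2n_0$. Draw $r$ uniformly from $\{0,\dots,k-1\}$. Then draw landmarks $\mathcal I=(I_1,\dots,I_r)$ independently and uniformly from $\{1,\dots,d\}$.

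Let $X\in\mathbb R^{n_0\times r}$ and $\Delta\in\mathbb R^{n_0\times d}$ contain the paired samples of $x_{\mathcal I}$ and $\delta$. Let $X^+$ be the pseudoinverse of $X$, and let $q=\operatorname{rank}X$. Impute the missing high-fidelity samples by $\hat y=x+(X^+\Delta)^\top x_{\mathcal I}$, and set

$$\hat\Sigma^{\rm LM}=\frac1{n_1-n_0}\sum_{s>n_0}\hat y(\omega_s)\hat y(\omega_s)^\top+w\,\Delta^\top(I-XX^+)\Delta, \tag{5}$$

where

$$w=\frac{n_0-2q-1}{(n_0-q)(n_0-q-1)}>0.$$

This estimator is $k$-local and definite. Regression on the fully observed variables is classical (Anderson, 1957). The point here is that a random subset of them suffices. To show this we adapt the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

**Proposition 3.2.** *If $1\le k\le n_0/4$ and $n_1\ge2n_0$, then for every $d$,*

$$R(\hat\Sigma^{\rm LM})\le C\Big(\frac1{n_1}+\frac{\varepsilon^2}{k}\Big).$$

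Neither estimator needs the condition $n_0>d$ under which the LEMF estimator is defined.

### 3.2. The MSE of Any Local Definite Estimator

In fixed dimension, Proposition 3.1 is optimal even among estimators whose entries read all columns but one.

**Proposition 3.3.** *For all $d$ and $k$, we have $R_k\ge c\,(1/n_1+\varepsilon^2/n_0)$. If $d\ge3$ and $k\le d-3$, then also*

$$R_k\ge\frac1{12\,d^6}\min\Big\{\frac1{n_0},\frac{\varepsilon^2}{\sqrt{n_0}}\Big\}.$$

The square root has a simple source. Add a common factor of amplitude $\theta$ to the paired surrogate samples only. Their covariance changes by $\theta^2$, which is within sampling error when $\theta$ is of order $n_0^{-1/4}$. If the same factor drives $\delta$, the apparent high-fidelity covariance changes by order $\varepsilon\theta$. In a nearly null direction of the surrogate covariance, this change produces a negative eigenvalue.

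The constant above deteriorates with $d$, and Proposition 3.2 shows that some deterioration is unavoidable. Our main result gives the exact dependence on $k$ in high dimension.

**Theorem 3.4.** *There is a universal constant $C_0$ such that, for all $1\le n_0\le n_1$, $0<\varepsilon\le1$, $k\ge0$ and $d\ge C_0(n_0^4+n_0/\varepsilon^2)$,*

$$R_k\asymp\frac1{n_1}+\min\Big\{\frac1{n_0},\ \frac{\varepsilon^2}{\min\{n_0,\ k+\sqrt{n_0}\}}\Big\}. \tag{6}$$

*The upper bound holds for every $d$.*

### 3.3. Optimal Sample Allocation in a Hierarchy

Now let there be $L$ surrogates, and put $h_\ell=2^{\ell-L}$. Consider all centered jointly Gaussian hierarchies with

$$\operatorname{Var}y^{(L)}_i\le1,\qquad \operatorname{Var}\big(y_i^{(\ell)}-y_i^{(\ell+1)}\big)\le h_\ell^2\quad(\ell<L).$$

A sample at level $\ell$ costs $c_\ell=h_\ell^{-\gamma}$. We ask for a sampling error that matches the finest resolution $\eta=h_0$. Let $B_k$ be the least budget $\sum_\ell n_\ell c_\ell$ with which a $k$-local definite estimator has risk at most $\eta^2$ over this class.

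**Corollary 3.5.** *Let $0<\gamma<4$. For all sufficiently large $L$,*

$$B_k\asymp\eta^{-2-\gamma/2}$$

*in each of the following cases:*

1. *$d\ge3$ and $k\le d-3$, with constants depending on $\gamma$ and $d$;*
2. *$d\ge C\eta^{-8}$ and $k\le c/\eta$, with constants depending only on $\gamma$.*

*The entrywise estimator (4) attains the upper bound in every dimension.*

For comparison, the high-fidelity sample covariance costs order $\eta^{-2-\gamma}$. For $\gamma<2$, the standard multilevel allocation (Giles, 2008) followed by eigenvalue truncation costs $O(\eta^{-2})$. In that range, entrywise definiteness forfeits exactly half of the multilevel gain in the exponent.

### 3.4. Discussion

**Interpretation** Suppose that there is one surrogate, that its samples are free, and that $d$ is large enough for Theorem 3.4. Let the target risk be $\eta^2\le\varepsilon^2$. The required number of high-fidelity samples is then as follows.

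| Additional columns per entry | Order of the required $n_0$ |
|---|---|
| $k\le c\,\varepsilon^2/\eta^2$ | $\min\{\varepsilon^4/\eta^4,\ 1/\eta^2\}$ |
| $k\ge C\varepsilon^2/\eta^2$ | $\varepsilon^2/\eta^2$ |

Below the threshold, the multi-fidelity sample size is squared, until it reaches the single-fidelity sample size.

**Scope of the lower bounds** The bounds use almost-sure definiteness, which is the guarantee that the LEMF estimator offers. They do not address estimators that may fail to be definite with small probability. An estimator that first computes a summary of all columns is not local in our sense. The worst cases involve singular or nearly singular covariances. The next section shows that an obstruction is also present at $\Sigma=I$.

## 4. Example with Gaussians

Let $d\ge2$ and $0<r<1$, and take

$$y\sim N(0,I_d),\qquad x=ry+\sqrt{1-r^2}\,z, \tag{7}$$

with $z\sim N(0,I_d)$ independent of $y$. Both covariances equal $I$, the point around which Maurais et al. (2023a) expand their estimator. Their first-order formula for the log-Euclidean MSE of the optimally weighted LEMF estimator gives

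$$d(d+1)\Big(\frac{1-r^4}{n_0}+\frac{r^4}{n_1}\Big).$$

The corresponding value for the sample covariance is $d(d+1)/n_0$. The gain is unbounded as $r\to1$ and $n_1/n_0\to\infty$.

Consider a family of nonrandomized estimators, defined in every dimension. We say that it *commutes with marginalization* if applying it to any list of distinct components returns the corresponding submatrix of the full estimate. The sample covariance has this property, and so does the EMF estimator with fixed weights.

**Proposition 4.1.** *Let $n_0\to\infty$, with $n_1\ge n_0$ an arbitrary function of $n_0$. Let $\hat\Sigma$ commute with marginalization. Suppose that, under each nondegenerate centered Gaussian law of $(y,x)$ in each dimension, it is almost surely positive semidefinite and has Frobenius MSE $O(1/n_0)$. Then under (7), for $i\ne j$,*

$$n_0\,\mathbb E\hat\Sigma_{ij}^2=1+n_0\,\mathbb E\big(\hat\Sigma_{ij}-S_{n_0}[y]_{ij}\big)^2+o(1). \tag{8}$$

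*Moreover, in each of the Euclidean, log-Euclidean and affine-invariant metrics,*

$$\liminf_{n_0\to\infty}\ n_0\,\mathbb E\operatorname{dist}(\hat\Sigma,I)^2\ge d(d-1). \tag{9}$$

The last two distances both equal $\|\operatorname{Log}\hat\Sigma\|_F$, which we take to be infinite for singular $\hat\Sigma$.

By (8), any first-order departure from the high-fidelity sample covariance increases the error of an off-diagonal entry. By (9), the total gain is at most $(d+1)/(d-1)$, however accurate and plentiful the surrogate samples are. For $d=10$ and $r=0.99$, with $n_1/n_0\to\infty$, the LEMF formula gives a gain of about $25$. The estimators of Proposition 4.1 gain at most $11/9$.

## 5. Conclusions

The LEMF estimator couples the components of the output, and our bounds show that such coupling is necessary for definite estimation at the full multi-fidelity rate. For Gaussian data in fixed dimension $d\ge3$, some entry must be able to read every component. In sufficiently high dimension, (6) gives the whole trade-off, and order $n_0$ random landmarks suffice for the full rate.

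We have not optimized the dimension requirement in Theorem 3.4. The sharp dependence on $k$ at intermediate dimensions remains open, as does an analogue of Proposition 3.2 for non-Gaussian data.

---

In the appendices, $n=n_0$ and $N=n_1$ whenever there is one surrogate. The norm $\|\cdot\|$ is the operator norm. Other notation is local to each appendix.

## A. Proofs of Propositions 3.1 and 3.2

### A.1. The reweighted estimator

Put $\Delta_j=y^{(j)}-y^{(j+1)}$ for $j<J$, and $\Delta_J=y^{(J)}$. Then $v^{(\ell)}=\sum_{j\ge\ell}\Delta_j/\Lambda_j$, so

$$\mathbb E\hat\Sigma^{\rm RW}=\sum_{j,j'\le J}\frac{\Lambda_{\min(j,j')}}{\Lambda_j\Lambda_{j'}}\,\mathbb E\Delta_j\Delta_{j'}^\top=\sum_{j,j'\le J}\frac{\mathbb E\Delta_j\Delta_{j'}^\top}{\Lambda_{\max(j,j')}}.$$

The last sum without its denominators equals $\Sigma$, and $\Lambda_J=1$.

Suppose the components of $\Delta_j$ have standard deviation at most $h_j$ for $j<J$. By (2) and Minkowski's inequality, the root-MSE of every entry is at most

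$$\sum_{j,j'<J}h_jh_{j'}\Big(\frac1{\Lambda_{\max(j,j')}}-1\Big)+\sqrt2\sum_{\ell=0}^J\frac{\lambda_\ell\max_i\operatorname{Var}v_i^{(\ell)}}{\sqrt{n_\ell}}. \tag{10}$$

For $J=1$ and $\lambda=\lambda_0$, this is at most

$$\varepsilon^2\Big(\frac1\lambda-1\Big)+\frac{\sqrt2\,\lambda(1+\varepsilon/\lambda)^2}{\sqrt n}+\sqrt{\frac2N}.$$

Our choice of $\lambda$ gives $\varepsilon/\lambda\le1$. The first two terms total at most $C\varepsilon n^{-1/4}$ if $\varepsilon n^{1/4}<1$, and at most $Cn^{-1/2}$ otherwise. This proves Proposition 3.1. ∎

### A.2. The landmark estimator

Condition on the landmarks. Write $x_{\mathcal I}=Mz$, where $M$ has full column rank and $z$ is standard normal. The dimension of $z$ equals $q$ almost surely. Let $U\in\mathbb R^{n\times q}$ contain the paired samples of $z$. Then $X=UM^\top$, and hence

$$XX^+=UU^+,\qquad (X^+\Delta)^\top x_{\mathcal I}=(U^+\Delta)^\top z.$$

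Decompose $\delta_i=\langle b_i,z\rangle+e_i$, where $e$ is independent of $z$. Its covariance $\Omega$ satisfies $\Omega_{ii}\le\varepsilon^2$. Let $\mathbf e_i\in\mathbb R^n$ contain the paired samples of $e_i$, and set

$$\xi_i=U^+\mathbf e_i,\qquad \bar y_i=x_i+\langle b_i,z\rangle,\qquad a_i=\operatorname{Cov}(z,\bar y_i).$$

Then $y_i=\bar y_i+e_i$ and $\hat y_i=\bar y_i+\langle\xi_i,z\rangle$. Also $|a_i|^2\le\operatorname{Var}\bar y_i\le4$.

Given the paired data, the imputed samples are independent centered Gaussians with covariance

$$\Gamma_{ij}=\operatorname{Cov}(\bar y_i,\bar y_j)+\langle\xi_i,a_j\rangle+\langle a_i,\xi_j\rangle+\langle\xi_i,\xi_j\rangle .$$

Let $\hat\Gamma$ be their sample covariance, and let $H=(U^+)^\top U^++w(I-UU^+)$. Since $\operatorname{Cov}(\bar y_i,e_j)=\operatorname{Cov}(x_i,e_j)$,

$$\begin{aligned}\hat\Sigma^{\rm LM}_{ij}-\Sigma_{ij}={}&(\hat\Gamma_{ij}-\Gamma_{ij})+\langle\xi_i,a_j\rangle+\langle a_i,\xi_j\rangle+(\mathbf e_i^\top H\mathbf e_j-\Omega_{ij})\\&-\operatorname{Cov}(x_i,e_j)-\operatorname{Cov}(x_j,e_i).\end{aligned} \tag{11}$$

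**Fluctuations** Let $G=(U^\top U)^{-1}$. For $n>q+3$, the inverse Wishart moments (von Rosen, 1988) are

$$\mathbb EG=\frac{I}{n-q-1},\qquad \mathbb E\operatorname{tr}G^2=\frac{q(n-1)}{(n-q)(n-q-1)(n-q-3)},\qquad \operatorname{Var}\operatorname{tr}G=\frac{2\,\mathbb E\operatorname{tr}G^2}{n-q-1}.$$

Since $q\le n/4-1$, the last two quantities are at most $C/n$.

We have $\operatorname{tr}H=\operatorname{tr}G+w(n-q)$, and the choice of $w$ makes $\mathbb E\operatorname{tr}H=1$. Also $\mathbb E\operatorname{tr}H^2=\mathbb E\operatorname{tr}G^2+w^2(n-q)\le C/n$. The vectors $\mathbf e_i$ are independent of $U$, so

$$\mathbb E(\mathbf e_i^\top H\mathbf e_j-\Omega_{ij})^2=(\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2)\,\mathbb E\operatorname{tr}H^2+\Omega_{ij}^2\operatorname{Var}\operatorname{tr}G\le \frac{C\varepsilon^4}n$$

and

$$\mathbb E\langle\xi_i,a_j\rangle^2=\frac{\Omega_{ii}|a_j|^2}{n-q-1}\le \frac{C\varepsilon^2}n.$$

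Finally, $\Gamma_{ii}\le8+2|\xi_i|^2$ and $\mathbb E|\xi_i|^4=\Omega_{ii}^2\,\mathbb E[(\operatorname{tr}G)^2+2\operatorname{tr}G^2]\le C$. By (2) and $N-n\ge N/2$, we get $\mathbb E(\hat\Gamma_{ij}-\Gamma_{ij})^2\le C/N$.

**Bias** Extend the landmarks to an independent uniform sequence $I_1,\dots,I_k$. Let $e_j^{(r)}$ be the residual of $\delta_j$ after population regression on the first $r$ of them. Since $\operatorname{Var}x_i\le1$,

$$\operatorname{Var}e_j^{(r+1)}\le\min_t\operatorname{Var}\big(e_j^{(r)}-t\,x_{I_{r+1}}\big)\le\operatorname{Var}e_j^{(r)}-\operatorname{Cov}\big(x_{I_{r+1}},e_j^{(r)}\big)^2 .$$

Average over the landmarks and sum over $r$. The variances telescope, and we obtain

$$\frac1k\sum_{r=0}^{k-1}\mathbb E\,\frac1d\sum_{i=1}^d\operatorname{Cov}\big(x_i,e_j^{(r)}\big)^2\le\frac{\varepsilon^2}k .$$

So the last two terms of (11) contribute at most $C\varepsilon^2/k$ to the risk. Since $k\le n$, Proposition 3.2 follows. ∎

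## B. Proof of Proposition 3.3

### B.1. The bound for all estimators

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two data laws have Kullback–Leibler divergence at most $1$, and their targets differ by $t$ in every entry, then every estimator has risk at least $ct^2$.

Let $g,g'$ be independent standard normals. First take $x_i=y_i=\sigma g$ for all $i$, with $\sigma^2\in\{1-1/(2\sqrt N),\,1\}$. The divergence is at most $1/8$, so $R_k\ge c/N$.

Next take $x_i=g$ and $y_i=g+\varepsilon(sg+g'/2)$, with $s\in\{0,1/(2\sqrt n)\}$. The divergence is $1/2$, and the targets differ by at least $\varepsilon/\sqrt n$. So $R_k\ge c\varepsilon^2/n$.

### B.2. A change of measure

The following fact is used here and in Appendix C.

**Lemma B.1.** *Let $P$ and $Q$ be laws of $n$ independent copies of a pair $(u,v)$, with the same law of $u$. Given $u$, let $v$ be Gaussian with the same mean under both laws, and with fixed covariance $V\succ0$ under $P$ and $V'$ under $Q$. Put $E=V^{-1/2}(V'-V)V^{-1/2}$. If $\|E\|_F^2\le1/2$, then*

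$$\mathbb E_P(dQ/dP)^2\le\exp(n\|E\|_F^2).$$

*Proof.* Diagonalize $E$. An eigenvalue $t$ contributes the factor $(1-t^2)^{-1/2}$ for each sample, by a Gaussian integral. This factor is at most $e^{t^2}$ when $t^2\le1/2$. ∎

### B.3. The bound for $k\le d-3$

Let $\hat\Sigma$ be $k$-local and definite, with risk $R$. Fix $0<s\le1/2$ and put

$$V=I-\frac{1-s}{d}\mathbf 1\mathbf 1^\top,\qquad \theta^2=\frac1{3d(d-1)\sqrt n},\qquad \nu=\min\{\varepsilon,\theta\}.$$

Define a data law $Q$ as follows. The unpaired samples are $N(0,V)$. The paired samples are

$$x=v+\theta g\mathbf 1,\qquad y=x-\nu g\mathbf 1,$$

with $v\sim N(0,V)$ and $g\sim N(0,1)$ independent.

The law of one paired sample belongs to $\mathcal P_d(\varepsilon)$. Its $x$-marginal and $N(0,V)$ are both nondegenerate. Hence $Q$ is absolutely continuous with respect to an admissible data law, and $\hat\Sigma\succeq0$ holds $Q$-almost surely.

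For each index $l$, define a Gaussian model $P_l$ by $x_l=y_l=0$ and

$$x_{-l}\sim N(0,V_{-l}),\qquad\operatorname{Cov}(x_i,g)=\theta,\qquad y_i=x_i-\nu g\quad(i\ne l).$$

Here $V_{-l}$ omits row and column $l$. The eigenvalue of $V_{-l}$ on $\mathbf 1$ is at least $1/d$, so

$$a:=\theta^2\,\mathbf 1^\top V_{-l}^{-1}\mathbf 1\le\frac1{3\sqrt n}<1.$$

Thus $P_l$ exists and belongs to $\mathcal P_d(\varepsilon)$. For $i,j\ne l$, its target is

$$T_{ij}=V_{ij}-2\theta\nu+\nu^2\le V_{ij}-\theta\nu .$$

Now omit column $l$ from the data. The unpaired samples have the same law under $P_l$ and $Q$. In a paired sample, given $g$, the vector $x_{-l}$ has mean $\theta g\mathbf 1$ under both laws. Its covariance is $V_{-l}-\theta^2\mathbf 1\mathbf 1^\top$ under $P_l$ and $V_{-l}$ under $Q$. Lemma B.1 applies with $\|E\|_F=a/(1-a)\le1/(2\sqrt n)$. The likelihood ratio therefore has second moment at most $e^{1/4}$.

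Every entry leaves some column unread. The variable $|\hat\Sigma_{ij}-T_{ij}|\,1\{l\text{ unread}\}$ is a function of the seed and the columns other than $l$. By Cauchy–Schwarz,

$$\sum_{i,j}\mathbb E_Q|\hat\Sigma_{ij}-T_{ij}|\le e^{1/8}\sum_l\sum_{i,j\ne l}\big(\mathbb E_{P_l}(\hat\Sigma_{ij}-T_{ij})^2\big)^{1/2}\le e^{1/8}d^3\sqrt R .$$

Since $\mathbf 1^\top V\mathbf 1=sd$, it follows that

$$0\le\mathbb E_Q\mathbf 1^\top\hat\Sigma\mathbf 1\le sd-d^2\theta\nu+e^{1/8}d^3\sqrt R.$$

Letting $s\to0$ gives $R\ge e^{-1/4}\theta^2\nu^2/d^2$. The stated bound follows from $\theta^2\ge1/(3d^2\sqrt n)$ and $9e^{1/4}<12$. ∎

## C. Proof of Theorem 3.4

**Upper bound** If $k\le\sqrt n$, $n<16$ or $N<2n$, then Proposition 3.1 gives the upper bound in (6). Otherwise, use the better of $S_n[y]$ and the landmark estimator with parameter $\min\{k,\lfloor n/4\rfloor\}$.

**Reduction of the lower bound** The first part of Proposition 3.3 supplies the term $1/N$ and settles the case $k>n$. So let $k\le n$, and put $p=\lceil\max\{k,\sqrt n\}\rceil\le n$. It remains to show that every $k$-local definite estimator, with risk $\eta^2$, satisfies

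$$\eta^2\ge c\min\{1/n,\ \varepsilon^2/p\}. \tag{12}$$

### C.1. A family of admissible models

Put $m=\lfloor p^2/n\rfloor$, so that $1\le m\le p$ and $m\ge p^2/(2n)$. Put $\theta^2=c_*/p$, with $c_*$ chosen next. A *random row* is a uniform element of $\{-\theta,\theta\}^m$. Its squared norm is $m\theta^2\le c_*$.

A $p\times m$ matrix of independent signs has norm at most $C(\sqrt p+\sqrt m)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). We can therefore fix a universal $c_*\le1/40$ such that $p$ independent random rows form a matrix of norm at most $1/2$ with probability at least $1/2$.

Define

$$\kappa=\min\Big\{1,\frac{\varepsilon}{\sqrt m\,\theta}\Big\},\qquad \tau=(2\kappa-\kappa^2)\sqrt m\,\theta^2,\qquad w(b,b')=\frac{\langle b,b'\rangle}{\sqrt m\,\theta^2}.$$

Then $\tau\sqrt m\le1$, and

$$\tau^2\ge\min\{m\theta^4,\varepsilon^2\theta^2\}\ge c\min\{1/n,\varepsilon^2/p\}\ge c\,\varepsilon^2/n.$$

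So (12) follows once we show $\eta\ge c\tau$. We may assume $\eta\le\tau$. If $C_0$ is large, we also have $\sqrt d\,\tau\ge1$ and $n\le d^{1/4}$.

Let $B$ be any matrix with rows $b_a\in\{-\theta,\theta\}^m$ and $\|B\|\le1$. There is a centered Gaussian pair $(\xi,f)$ with

$$\operatorname{Cov}\xi=I,\qquad\operatorname{Cov}f=I_m,\qquad\operatorname{Cov}(\xi,f)=B.$$

Give each component $i$ a label $a(i)$ indexing a row of $B$, and set

$$x_i=\xi_{a(i)},\qquad y_i=x_i-\kappa\langle b_{a(i)},f\rangle. \tag{13}$$

This model belongs to $\mathcal P_d(\varepsilon)$, and its target is

$$\Sigma_{ij}=1\{a(i)=a(j)\}-\tau\,w(b_{a(i)},b_{a(j)}). \tag{14}$$

### C.2. The planted data

The condition $\|B\|\le1$ limits the number of uncorrelated surrogate components in (13). We now construct data that appear to contain many more.

Let $0<q\le1/p$, to be chosen later. Draw the following independently:

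- a matrix $A$ of $p$ random rows, conditioned on $\|A\|\le1/2$;
- for each component $i$, a uniform label $a(i)\in\{1,\dots,p\}$ and a random row $\beta_i$;
- for each component, a mark that is present with probability $q$.

Put $\Psi=I-A^\top A\succeq\frac34I$ and $v_i=\Psi^{-1/2}\beta_i$. Then $|v_i|^2\le1/30$.

In every sample, the unmarked components follow (13) with $B=A$. The vector $g=\Psi^{-1/2}(f-A^\top\xi)$ is standard normal and independent of $\xi$. The marked components use fresh independent standard normals $z_i$ in each sample:

$$\begin{aligned}&\text{paired:}&&x_i=\langle v_i,g\rangle+\sqrt{1-|v_i|^2}\,z_i,\qquad y_i=x_i-\kappa\langle\beta_i,f\rangle,\\&\text{unpaired:}&&x_i=z_i.\end{aligned} \tag{15}$$

Call the resulting law $Q$.

Fix $A$, the rows, the labels and the marks. The law of one paired sample then belongs to $\mathcal P_d(\varepsilon)$. In both kinds of sample, $x$ is the same linear function of the vector $(\xi,(x_i)_{i\text{ marked}})$, and that vector is a nondegenerate Gaussian. The conditional data law is therefore absolutely continuous with respect to an admissible one. Hence

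$$\hat\Sigma\succeq0\qquad Q\text{-almost surely}. \tag{16}$$

We use the following notation, in which $i=j$ is allowed:

- $Q_{ij}$ is $Q$ conditioned on $i$ and $j$ being marked, and $\mathbb E_{ij}$ is its expectation.
- $w_{ij}=w(\beta_i,\beta_j)$ and $T_{ij}=1\{i=j\}-\tau w_{ij}$.
- $\mathcal G_{ij}$ is the event that entry $(i,j)$ reads at most four marked columns other than $i$ and $j$.

We have $w_{ii}=\sqrt m$ and $|T_{ij}|\le1$. For $i\ne j$, the variable $w_{ij}$ is a normalized sum of independent signs, so $\mathbb Ew_{ij}^2=1$ and $\mathbb Ew_{ij}^4\le3$.

We may assume that no procedure reads a column twice. Each newly read column is then marked with probability $q$, independently of the past. Thus

$$Q_{ij}(\mathcal G_{ij}^c\mid\beta_i,\beta_j)\le(kq)^5. \tag{17}$$

### C.3. Each entry must report the planted value

**Lemma C.1.** *Let $W_{ij}=|w_{ij}|$ for $i\ne j$, and $W_{ii}=1$. The numbers*

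$$r_{ij}=\mathbb E_{ij}\big[W_{ij}\,|\hat\Sigma_{ij}-T_{ij}|\,1_{\mathcal G_{ij}}\big]$$

*satisfy $\sum_{i,j}r_{ij}^2\le Cd^2\eta^2$, with a universal $C$ that does not depend on $q$.*

*Proof.* Form $B$ by appending six independent random rows to $A$. Then $\|B\|^2\le1/4+6c_*<1$. A *stock* $\mathcal S$ consists of $B$, the paired samples of $f$, and one data column for each of the $p+6$ labels. We consider two laws of the stock, with the same law of $B$:

- Under $P^\circ$, all $p+6$ columns follow (13).
- Under $Q^\circ$, the first $p$ columns follow (13), and the last six follow (15) with the six appended rows.

*Step 1: Replacing the marks by uniform labels.* Under $Q_{ij}$, condition on $A$ and on the samples of $(\xi,f)$. The remaining randomness is independent across components, and identically distributed apart from the forced marks. It can therefore be generated at the moment a column is read.

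Consequently, the run of entry $(i,j)$ on $\mathcal G_{ij}$ can be simulated from a stock with law $Q^\circ$. Give $i$ the label $p+1$, and give $j$ the label $p+2$ if $j\ne i$. With probability $1-q$, a newly read component receives a uniform label in $\{1,\dots,p\}$. With probability $q$, it receives the next unused label among $p+3,\dots,p+6$. The run is discarded if it needs a fifth such label.

Keep the labels of $i$ and $j$, but now give all other components independent uniform labels in $\{1,\dots,p+6\}$. Let $F_{ij}(\mathcal S)$ be the resulting mean of $(\hat\Sigma_{ij}-T_{ij})^2$ over these labels and the seed.

For a fixed stock and seed, a completed run is determined by a sequence of at most $k$ labels. Each label has conditional probability at most $1/p$ in the simulation, and exactly $1/(p+6)$ under uniform labels. Since $(1+6/p)^k\le e^6$,

$$r_{ij}\le e^6\,\mathbb E_{Q^\circ}\big[W_{ij}\sqrt{F_{ij}}\big]. \tag{18}$$

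*Step 2: Replacing $Q^\circ$ by $P^\circ$.* Fix $B$. The unpaired samples have the same law under $P^\circ$ and $Q^\circ$. So do the paired samples of $(\xi_1,\dots,\xi_p,f)$.

Index the six appended rows by $a=1,\dots,6$. Let $v_a=\Psi^{-1/2}b_{p+a}$ and $X_{ab}=\langle v_a,v_b\rangle$. Given $(\xi_1,\dots,\xi_p,f)$, the last six paired surrogate values have means $\langle v_a,g\rangle$ under both laws. Their covariance is $V=I-(X_{ab})$ under $P^\circ$, and the diagonal part of $V$ under $Q^\circ$. The high-fidelity values are the same functions of these variables under both laws.

Since $|X_{ab}|\le1/30$, we have $V\succeq I/2$. Lemma B.1 therefore applies with

$$\|E\|_F^2\le8\sum_{a<b}X_{ab}^2\le\tfrac12.$$

Writing $\mathcal L=dQ^\circ/dP^\circ$, we obtain

$$\mathbb E_{P^\circ}[\mathcal L^2\mid B]\le\exp\Big(8n\sum_{a<b}X_{ab}^2\Big).$$

For $a\neq b$, given $A$ and $b_{p+a}$, the variable $X_{ab}$ is a weighted sum of independent signs. Its variance is at most $(16/9)m\theta^4\le2c_*^2/n$.

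Any such sum $X$ with variance $\sigma^2$ satisfies $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$. Integrating over a Gaussian $t$ gives $\mathbb Ee^{sX^2}\le(1-2s\sigma^2)^{-1/2}$ for $0\le 2s\sigma^2<1$. Hölder's inequality over the $15$ pairs then yields

$$\mathbb E\exp\Big(16n\sum_{a<b}X_{ab}^2\Big)\le\mathbb E\,e^{240nX_{12}^2}\le(1-960c_*^2)^{-1/2}\le2 .$$

The weight $W_{ij}$ is a function of $B$ with $\mathbb EW_{ij}^4\le3$. Hence $\mathbb E_{P^\circ}[\mathcal L^2W_{ij}^2]\le\sqrt6$. By (18) and Cauchy–Schwarz,

$$r_{ij}^2\le C\,\mathbb E_{P^\circ}F_{ij}. \tag{19}$$

*Step 3: Using the risk bound.* Now draw all $p+6$ rows of $B$ independently, without conditioning. Draw all $d$ labels independently and uniformly from $\{1,\dots,p+6\}$. Let $Y_{ij}$ be the MSE of entry $(i,j)$ under (13) if $\|B\|\le1$, and let $Y_{ij}=0$ otherwise. The risk bound gives $\sum_{i,j}\mathbb EY_{ij}\le d^2\eta^2$.

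Permuting the rows and relabeling accordingly leaves the model unchanged. For $i\ne j$, the conditional mean of $Y_{ij}$ is therefore the same for every pair of distinct values of $a(i),a(j)$. These labels are distinct with probability at least $1/2$, so that conditional mean is at most $2\,\mathbb EY_{ij}$. For $i=j$, conditioning on $a(i)$ does not change the mean.

Conditioning further on $\|A\|\le1/2$, where $A$ consists of the first $p$ rows, costs a factor of at most $2$. It also ensures $\|B\|\le1$. With the labels of $i$ and $j$ as in Step 1, the target (14) equals $T_{ij}$. Thus $\mathbb E_{P^\circ}F_{ij}\le4\,\mathbb EY_{ij}$. Summing (19) proves the lemma. ∎

### C.4. The planted values violate definiteness

Set

$$D=D_0\sqrt d\,\tau,\qquad q=16D_0\sqrt{m/d}.$$

We first choose the universal constant $D_0\ge2$ large, and then $C_0$ large in terms of $D_0$. Note that $D\ge2$ and

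$$kq\le pq\le16D_0\,n^{3/2}d^{-1/2}\le16D_0\,d^{-1/8}. \tag{20}$$

In particular $q\le1/p$, as required.

Let $s_i=1\{i\text{ is marked and }\hat\Sigma_{ii}\le D\}$. We first show that this cutoff removes few marked components. For $i\ne j$, put $u_{ij}=Q_{ij}(\hat\Sigma_{ii}>D)$. Forcing a mark on $j$ does not affect a run that never reads column $j$. By (17), Markov's inequality and $D-T_{ii}\ge D/2$,

$$u_{ij}\le Q_{ii}\big(\text{entry }(i,i)\text{ reads }j\big)+(kq)^5+\frac{2r_{ii}}D .$$

Lemma C.1 gives $d^{-1}\sum_ir_{ii}\le C\sqrt d\,\eta\le C\sqrt d\,\tau$. So the average $\bar u$ of $u_{ij}$ over $i\ne j$ satisfies

$$\bar u\le\frac k{d-1}+(kq)^5+\frac C{D_0}\le\frac1{24},$$

by the choice of $D_0$ and $C_0$.

Cauchy–Schwarz gives $\mathbb E_{ij}[w_{ij}^2s_is_j]\ge1-\sqrt{3(u_{ij}+u_{ji})}$. Averaging, and using concavity of the square root,

$$\frac1{d(d-1)}\sum_{i\ne j}\mathbb E_{ij}[w_{ij}^2s_is_j]\ge1-\sqrt{6\bar u}\ge\frac12. \tag{21}$$

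By (16), $|\hat\Sigma_{ij}|\le D$ whenever $s_is_j=1$. For $i\ne j$, write $\hat\Sigma_{ij}=-\tau w_{ij}+(\hat\Sigma_{ij}-T_{ij})$ and split the second term according to $\mathcal G_{ij}$. Using (17),

$$\mathbb E_{ij}[s_is_jw_{ij}\hat\Sigma_{ij}]\le-\tau\,\mathbb E_{ij}[w_{ij}^2s_is_j]+r_{ij}+(D+1)(kq)^5 . \tag{22}$$

The matrix $(s_is_jw_{ij})$ is a Gram matrix. By (16), its Frobenius inner product with $\hat\Sigma$ is nonnegative. The diagonal terms contribute at most $qd\sqrt m\,D$ to the expectation of this inner product. Divide the expectation by $q^2d(d-1)$, and apply (21), (22) and Lemma C.1:

$$0\le\frac{\sqrt m\,D}{q(d-1)}-\frac\tau2+C\eta+(D+1)(kq)^5 .$$

The first term equals $\tau d/(16(d-1))\le\tau/8$. By (20), the last term is at most $2D_0(16D_0)^5d^{-1/8}\tau$, which is at most $\tau/8$ for large $C_0$. Hence $C\eta\ge\tau/4$. This proves (12) and the theorem. ∎

## D. Proof of Corollary 3.5

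**Lower bound** Let $J=\lfloor L/2\rfloor$ and $\varepsilon=h_J$, so that $\eta/2\le\varepsilon^2\le\eta$. Given a law in $\mathcal P_d(\varepsilon)$, set $y^{(\ell)}=y$ for $\ell\le J$ and $y^{(\ell)}=x$ for $\ell>J$. This hierarchy is admissible. An estimator for it gives a bifidelity estimator with the same locality, using $n_J$ paired samples and $n_L$ surrogate samples.

We claim that $n_J\ge c\eta^{-2}$. In case 1, Proposition 3.3 gives

$$\eta^2\ge \frac1{24d^6}\min\Big\{\frac1{n_J},\frac\eta{\sqrt{n_J}}\Big\},$$

and the claim follows with a constant depending on $d$.

In case 2, we may suppose $n_J\le\eta^{-2}$. Then $n_J^4+n_J/\varepsilon^2\le3\eta^{-8}$, so Theorem 3.4 applies. It gives

$$\eta^2\ge c'\min\Big\{\frac1{n_J},\frac\eta{k+\sqrt{n_J}}\Big\}$$

for a universal $c'$. The claim follows when $k\le c'/(2\eta)$.

In both cases, the budget is at least $n_Jc_J\ge c\eta^{-2-\gamma/2}$.

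**Upper bound** Here constants may depend on $\gamma$. Choose $a\in(1,2)$ and $b$ with $\gamma<b<2a$. For a level $J$ to be fixed below, put $t_\ell=2^{\ell-J}$ and

$$\lambda_\ell=\frac{t_\ell^a}{\sum_{j\le J}t_j^a},\qquad n_\ell=\lceil h_J^{-4}t_\ell^b\rceil\qquad(\ell\le J).$$

Set $n_\ell=n_J$ at the unused levels $\ell>J$.

We have $\lambda_\ell\asymp\Lambda_\ell\asymp t_\ell^a$ and $h_\ell=h_Jt_\ell$. The first sum in (10) is therefore at most $Ch_J^2\sum_\ell t_\ell^{2-a}\le Ch_J^2$.

The components of $v^{(\ell)}$ have standard deviation at most $2+Ch_Jt_\ell^{1-a}$. Also $\sqrt{n_\ell}\ge\max\{1,h_J^{-2}t_\ell^{b/2}\}$. The second sum in (10) is therefore at most

$$C\sum_{\ell\le J}\frac{t_\ell^a+h_J^2t_\ell^{2-a}}{\sqrt{n_\ell}}\le Ch_J^2\sum_{\ell\le J}\big(t_\ell^{a-b/2}+t_\ell^{2-a}\big)\le Ch_J^2 .$$

So every entry has root-MSE at most $C'h_J^2$. Take the largest $J$ with $C'h_J^2\le\eta$. For large $L$, this level exists and satisfies $h_J^2\asymp\eta$. The budget is at most

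$$C\sum_{\ell\le J}(h_J^{-4}t_\ell^b+1)\,h_J^{-\gamma}t_\ell^{-\gamma}\le C\big(h_J^{-4-\gamma}+h_0^{-\gamma}\big)\le C\eta^{-2-\gamma/2},$$

where the last step uses $\gamma<4$. ∎

## E. Proof of Proposition 4.1

The first part of the argument is a Gaussian analogue of Schoenberg's expansion of a positive definite kernel.

Under (7), each column is an invertible linear function of the vector

$$\zeta_i=\big((y_i(\omega_s))_{s\le n},\ (z_i(\omega_s))_{s\le n},\ (x_i(\omega_s))_{n<s\le N}\big).$$

These vectors are independent and standard normal. Because the estimator commutes with marginalization, there are functions $K$ and $K_0$, not depending on $d$, such that

$$\hat\Sigma_{ij}=K(\zeta_i,\zeta_j)\quad(i\ne j),\qquad \hat\Sigma_{ii}=K_0(\zeta_i).$$

Both functions are square integrable for large $n$.

**Positivity of the kernel** For bounded $\varphi$, test $\hat\Sigma$ in dimension $d'$ against the vector $(\varphi(\zeta_i))_{i\le d'}$. Taking expectations gives

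$$0\le d'\,\mathbb E[\varphi(\zeta_1)^2K_0(\zeta_1)]+d'(d'-1)\,\mathbb E[\varphi(\zeta_1)\varphi(\zeta_2)K(\zeta_1,\zeta_2)].$$

Letting $d'\to\infty$ shows that the last expectation is nonnegative. By density, this holds for every square integrable $\varphi$. For the orthonormal Hermite basis $(H_\alpha)$, we thus have

$$\mu_\alpha:=\mathbb E[K(\zeta_1,\zeta_2)H_\alpha(\zeta_1)H_\alpha(\zeta_2)]\ge0 .$$

Suppose instead that corresponding coordinates of $\zeta_1$ and $\zeta_2$ form independent Gaussian pairs with correlations $t_a\in[0,1)$. By Mehler's formula, their density relative to the independent law is

$$\sum_\alpha\Big(\prod_at_a^{\alpha_a}\Big)H_\alpha(\zeta_1)H_\alpha(\zeta_2),$$

with convergence in $L^2$. The mean of $K$ is then $\sum_\alpha\mu_\alpha\prod_at_a^{\alpha_a}$.

**Two models with the same target** Fix $0\le t<1$. In dimension two, keep $x=ry+\sqrt{1-r^2}\,z$, with unit variances and $z$ independent of $y$. Let $\operatorname{Cov}(y_1,y_2)=t$, and consider two choices for $z$:

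- If $\operatorname{Cov}(z_1,z_2)=t$, the three blocks of $\zeta_1,\zeta_2$ have correlations $(t,t,t)$.
- If $\operatorname{Cov}(z_1,z_2)=0$, they have correlations $(t,0,r^2t)$.

Both models are nondegenerate. In each, the mean of $K$ is a power series $F_n(t)$ with nonnegative coefficients, and the MSE assumption gives $F_n(t)\to t$. For $0<t\le1/2$,

$$tF_n'(0)\le F_n(t)\le F_n(0)+tF_n'(0)+4t^2F_n(1/2).$$

Letting $n\to\infty$ and then $t\to0$ shows that $F_n'(0)\to1$ in both models.

Let $m_y,m_z,m_x\ge0$ be the sums of $\mu_\alpha$ over the degree-one indices in the three blocks. We have shown that

$$m_y+m_z+m_x\to1,\qquad m_y+r^2m_x\to1 .$$

Subtracting gives $m_z+(1-r^2)m_x\to0$. Hence $m_x\to0$ and $m_y\to1$.

Return to (7), and write $S=S_n[y]_{ij}$. By the definition of $m_y$,

$$n\,\mathbb E[\hat\Sigma_{ij}S]=m_y\to1,\qquad\text{while}\qquad n\,\mathbb ES^2=1.$$

Expanding $\mathbb E(\hat\Sigma_{ij}-S)^2$ proves (8).

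**The three metrics** Let $\mathcal A=\{\|\hat\Sigma-I\|_F\le n^{-1/4}\}$. The MSE assumption gives $\mathbb P(\mathcal A^c)\to0$. Both $\|\hat\Sigma_{ij}\|_{L^2}$ and $\|S\|_{L^4}$ are $O(n^{-1/2})$, so Hölder's inequality gives $n\,\mathbb E[\hat\Sigma_{ij}S\,1_{\mathcal A^c}]\to0$. By Cauchy–Schwarz,

$$\liminf_{n\to\infty} n\,\mathbb E[\hat\Sigma_{ij}^21_{\mathcal A}]\ge1\qquad(i\ne j).$$

On $\mathcal A$, apply the inequality $|\log(1+u)|\ge|u|/(1+|u|)$ to the eigenvalues of $\hat\Sigma-I$. This gives

$$\|\operatorname{Log}\hat\Sigma\|_F\ge\frac{\|\hat\Sigma-I\|_F}{1+n^{-1/4}}.$$

Summing over the $d(d-1)$ off-diagonal entries proves (9) in all three metrics. ∎
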